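\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{example}{Example}

\begin{document}

\begin{frontmatter}

\title{A short proof of an error bound for linear complementarity problems for $B$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, self-contained proof is given of the error bound for $B$-matrix linear complementarity problems in [C.Q. Li, M.T. Gan, S.R. Yang, {\em Electron. J. Linear Algebra}, 31:476--484, 2016]. It consists of one induction on a vector inequality and a choice of sign, and uses no formula or prior estimate for an inverse matrix. The same argument also yields a strictly smaller bound.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Given $M=[m_{ij}]\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for $x\in\mathbb R^n$ with
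\[
x\geq 0,\qquad Mx+q\geq 0,\qquad x^T(Mx+q)=0.
\]
Throughout, inequalities and minima of vectors are taken entrywise, $e$ is the all-ones vector of the appropriate size, and $N=\{1,\ldots,n\}$.

Suppose that $M$ is a $P$-matrix, that is, its principal minors are positive. Then the problem has exactly one solution $x^*$ \cite{CPS}, and Chen and Xiang \cite{CX} showed that every $x\in\mathbb R^n$ satisfies
\[
\|x-x^*\|_\infty\leq \max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty\,\|\min\{x,Mx+q\}\|_\infty,
\]
where $D=\mathrm{diag}(d_1,\ldots,d_n)$. One would therefore like to estimate this maximum from the entries of $M$.

Among the $P$-matrices are the $B$-matrices of Pe\~na \cite{Pena}, defined by
\begin{equation}\label{Bdef}
\sum_{j\in N}m_{ij}>n\,r_i^+\quad(i\in N),\qquad\text{where } r_i^+=\max\bigl(\{0\}\cup\{m_{ij}:j\neq i\}\bigr).
\end{equation}
They come with the splitting
\begin{equation}\label{split}
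M=B^++C,\qquad B^+=[b_{ij}]=[m_{ij}-r_i^+],\qquad C=r^+e^T,
\end{equation}
where $r^+=(r_1^+,\ldots,r_n^+)^T$. Garc\'{\i}a-Esnaola and Pe\~na used it to obtain the following estimate.

\begin{thm}\emph{\cite[Theorem 2.2]{GP}}\label{thGP}
For a $B$-matrix $M$ of order $n\geq2$, split as in \eqref{split},
\[
\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty\leq\frac{n-1}{\min\{\beta,1\}},
\qquad \beta=\min_{i\in N}\Bigl\{b_{ii}-\sum_{j\neq i}|b_{ij}|\Bigr\}.
\]
\end{thm}

A single barely dominant row of $B^+$ makes this estimate large. Li and Li \cite{LL1,LL2} found bounds that can stay moderate in that situation, and Li, Gan and Yang sharpened both of them as follows. Empty sums are $0$ and empty products are $1$.

\begin{thm}\emph{\cite[Theorem 2.4]{LGY}}\label{thLGY}
For a $B$-matrix $M$ of order $n\geq2$, split as in \eqref{split},
\begin{equation}\label{LGY}
\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty\leq
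\sum_{i=1}^n\frac{n-1}{\min\{\bar\beta_i,1\}}\prod_{j=1}^{i-1}\frac{b_{jj}}{\bar\beta_j},
\end{equation}
where, for $k\in N$,
\begin{equation}\label{par}
l_k=\max_{k\leq i\leq n}\frac1{b_{ii}}\sum_{\substack{j=k\\ j\neq i}}^n|b_{ij}|,\qquad
s_k=\sum_{j=k+1}^n|b_{kj}|,\qquad
\bar\beta_k=b_{kk}-l_ks_k.
\end{equation}
\end{thm}

The condition $n\geq2$ is implicit in the original statement, since the right side of \eqref{LGY} vanishes for $n=1$.

The proof in \cite{LGY} imports three ingredients.
\begin{enumerate}
\item[(a)] The reduction from $M$ to $B^+$ in \cite{GP}. It uses the nonnegativity of the inverse of an $M$-matrix and the inversion of a rank-one perturbation of $I$.
\item[(b)] Wang's bound \cite{Wang} for the inverse of a strictly diagonally dominant $M$-matrix. It is proved by induction, from estimates of the entries of the inverse and their relation to the inverse of a trailing submatrix.
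\item[(c)] Two lemmas from \cite{LL1,LL2}, which remove $d$ from the fractions that arise when (b) is applied to $I-D+DB^+$.
\end{enumerate}
The later refinement of \eqref{LGY} by Gao and Li \cite{GL} follows the same plan, with a more elaborate bound in (b) and one more lemma in (c).

This paper proves Theorem \ref{thLGY} without any of these ingredients. The idea is to bound from above all solutions of $\min\{x,B^+x\}\leq e$. This inequality does not involve $D$, and after a constant shift of $x$ it passes to the trailing submatrix. The term $C$ is then handled by choosing the sign of $x$. The order of the induction, through trailing submatrices, comes from Shivakumar, Williams, Ye and Marinov \cite{SWYM}, Cheng and Huang \cite{CH} and Wang \cite{Wang}. Shifting by a constant is a familiar device from discrete maximum principles, and bounding $\|A^{-1}\|_\infty$ through the rows of $Ax$ is the classical approach of Varah \cite{Varah}.

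\section{Main results}

A real square matrix $B=[b_{ij}]$ is a $Z$-matrix if its off-diagonal entries are nonpositive. Such a matrix has positive row sums exactly when $b_{ii}>\sum_{j\neq i}|b_{ij}|$ for all $i$. In that case the numbers \eqref{par} satisfy $0\leq l_k<1$, $0\leq s_k<b_{kk}$ and $\bar\beta_k>0$, and we put
\[
S(B)=\sum_{i=1}^n\frac{1}{\min\{\bar\beta_i,1\}}\prod_{j=1}^{i-1}\frac{b_{jj}}{\bar\beta_j}.
\]
For $n\geq2$, the submatrix $B'=[b_{ij}]_{i,j=2}^n$ is again a $Z$-matrix with positive row sums. Since $\bar\beta_k$ involves only entries $b_{ij}$ with $i,j\geq k$,
\begin{equation}\label{rec}
S(B)=\frac1{\min\{\bar\beta_1,1\}}+\frac{b_{11}}{\bar\beta_1}\,S(B').
\end{equation}
One lemma is needed.

\begin{lem}\label{lem}
Let $B\in\mathbb R^{n\times n}$ be a $Z$-matrix with positive row sums, and let $x\in\mathbb R^n$. If $\min\{x,Bx\}\leq e$, then $x\leq S(B)e$.
\end{lem}

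\begin{proof}
We use induction on $n$. For $n=1$, either $x_1\leq1$ or $b_{11}x_1\leq1$, so $x_1\leq1/\min\{b_{11},1\}=S(B)$.

For $n\geq2$, write $S'=S(B')$ and $t=\max\{x_1,0\}$, and define $y=(y_2,\ldots,y_n)^T$ by $y_i=x_i-l_1t$. For $i\geq2$ we have $y_i\leq x_i$ and
\[
(Bx)_i-(B'y)_i=b_{i1}x_1+l_1t\sum_{j=2}^nb_{ij}
\geq t\Bigl(l_1b_{ii}-\sum_{\substack{j=1\\ j\neq i}}^n|b_{ij}|\Bigr)\geq0.
\]
The first inequality uses $x_1\leq t$, $l_1\leq1$ and the signs of the entries, and the second is the definition of $l_1$. Hence $\min\{y,B'y\}\leq e$, and by induction
\begin{equation}\label{tail}
x_i\leq S'+l_1t\qquad(i\geq2).
\end{equation}
If $t>1$, then $x_1=t>1$, so the hypothesis and \eqref{tail} give
\[
1\geq(Bx)_1\geq b_{11}t-s_1(S'+l_1t)=\bar\beta_1t-s_1S'.
\]
Thus in every case
\begin{equation}\label{head}
x_1\leq t\leq\max\Bigl\{1,\frac{1+s_1S'}{\bar\beta_1}\Bigr\}
\leq\frac1{\min\{\bar\beta_1,1\}}+\frac{s_1}{\bar\beta_1}S'.
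\end{equation}
Inserting this in \eqref{tail} and using $\bar\beta_1+l_1s_1=b_{11}$, we get
\begin{equation}\label{tail2}
x_i\leq\frac{l_1}{\min\{\bar\beta_1,1\}}+\frac{b_{11}}{\bar\beta_1}S'\qquad(i\geq2).
\end{equation}
As $s_1<b_{11}$ and $l_1<1$, the right sides of \eqref{head} and \eqref{tail2} are less than $S(B)$ by \eqref{rec}.
\end{proof}

The right side of \eqref{LGY} is $(n-1)S(B^+)$, so the next statement is Theorem \ref{thLGY}, including the existence of the inverses.

\begin{thm}\label{main}
Let $M$ be a $B$-matrix of order $n\geq2$, split as in \eqref{split}. For every $d\in[0,1]^n$, the matrix $M_D=I-D+DM$ is nonsingular and
\[
\|M_D^{-1}\|_\infty\leq(n-1)S(B^+).
\]
\end{thm}

\begin{proof}
By \eqref{Bdef}, $B^+$ is a $Z$-matrix with positive row sums. Let $\|M_Dx\|_\infty\leq1$. Replacing $x$ by $-x$ if necessary, assume that $e^Tx\geq0$. Then $Cx=(e^Tx)r^+\geq0$. Since the minimum of two numbers is at most any convex combination of them,
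\[
\min\{x,B^+x\}\leq(I-D)x+DB^+x\leq M_Dx\leq e.
\]
Lemma \ref{lem} gives $x_i\leq S(B^+)$ for all $i$. Using $e^Tx\geq0$ again, we get
\[
-x_i\leq\sum_{j\neq i}x_j\leq(n-1)S(B^+).
\]
So $\|M_Dx\|_\infty\leq1$ implies $\|x\|_\infty\leq(n-1)S(B^+)$. In particular, the null space of $M_D$ is bounded, hence zero, and the bound on $M_D^{-1}$ follows.
\end{proof}

The proof of Theorem \ref{thLGY} is now complete. If the last estimates in Lemma \ref{lem} are omitted, one obtains a smaller bound built from the same data.

\begin{thm}\label{comp}
Let $M$ be a $B$-matrix of order $n\geq2$, split as in \eqref{split}. With the notation \eqref{par}, put $\sigma_{n+1}=0$ and, for $k=n,\ldots,1$,
\[
\tau_k=\max\Bigl\{1,\frac{1+s_k\sigma_{k+1}}{\bar\beta_k}\Bigr\},\qquad
\sigma_k=\max\{\tau_k,\ \sigma_{k+1}+l_k\tau_k\}.
\]
Then
\[
\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty\leq(n-1)\sigma_1<(n-1)S(B^+).
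\]
\end{thm}

\begin{proof}
Define $\tau_k$ and $\sigma_k$ in the same way for any $B$ as in Lemma \ref{lem}. We show by induction that the lemma holds with $\sigma_1$ in place of $S(B)$, and that $\sigma_1\leq S(B)$, strictly if $n\geq2$. For $n=1$ the two numbers coincide.

For $n\geq2$, the induction hypothesis for $B'$ gives \eqref{tail} with $\sigma_2$ in place of $S'$. The first row then gives $t\leq\tau_1$ as before, so $x\leq\sigma_1e$. Moreover $\sigma_2\leq S'$, so $\tau_1$ and $\sigma_2+l_1\tau_1$ are at most the right sides of \eqref{head} and \eqref{tail2}, respectively. Hence $\sigma_1<S(B)$.

The proof of Theorem \ref{main} now applies with $\sigma_1$ in place of $S(B^+)$.
\end{proof}

\begin{example}
The first member of the test family used in \cite{LL1,LGY,GL} is
\[
M=\begin{bmatrix}
1.5&0.5&0.4&0.5\\
-0.1&1.7&0.7&0.6\\
0.8&-0.05&1.8&0.7\\
0&0.7&0.8&1.8
\end{bmatrix},\qquad
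B^+=\begin{bmatrix}
1&0&-0.1&0\\
-0.8&1&0&-0.1\\
0&-0.85&1&-0.1\\
-0.8&-0.1&0&1
\end{bmatrix}.
\]
Here $(l_k)=(0.95,0.95,0.1,0)$ and $(s_k)=(0.1,0.1,0.1,0)$, so that $(\bar\beta_k)=(0.905,0.905,0.99,1)$. Theorem \ref{thGP} gives $60$. Theorem \ref{main} gives $3S(B^+)\approx14.38$, in agreement with the evaluation of \eqref{LGY} in \cite{GL}. Finally,
\[
\sigma_4=1,\qquad \sigma_3=10/9,\qquad \sigma_2\approx2.2775,\qquad \sigma_1\approx3.5663,
\]
so Theorem \ref{comp} gives $3\sigma_1\approx10.70$.
\end{example}

\section{Conclusions}

The bound of Li, Gan and Yang \cite{LGY} follows from a one-sided estimate for the solutions of $\min\{x,B^+x\}\leq e$ and the normalization $e^Tx\geq0$. The argument uses only the definition of a $B$-matrix and treats all $d\in[0,1]^n$ at once. It also shows that the inequality \eqref{LGY} is always strict.

\end{document}
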